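# A SHORT PROOF OF THE GENERALIZATION BOUND FOR SELF-TRAINED INTERMEDIATE DISTRIBUTIONS: THEORY AND EXAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label shift changes the class proportions between training and deployment, and importance weighting is the usual correction. The ALS framework applies this correction after adding pseudo-labeled target samples to the source set. However, the proof of its generalization bound needs a martingale variance estimate, Freedman's inequality and an imported theorem on weight estimation. In this paper, we give a one-page proof that uses only symmetrization and McDiarmid's inequality, and that includes the weight estimation step. The idea is to apply concentration to the shrunken weights instead of the ideal ones, which removes both Rényi divergences from the bound. The original statement leaves a moment condition and a normalization implicit. We recover its constants under these conditions, show that it is false without them, and prove a bound that requires neither.

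## 1 INTRODUCTION

Standard learning guarantees assume that training and test samples share one distribution. A defect detector moved to a new factory shows how this can fail: each defect looks the same as before, but the defects occur at different rates. This situation, with $p(X|Y)=q(X|Y)$ and differing label marginals, is known as label shift.

Several methods correct it by estimating one weight per class. For example, BBSE (Lipton et al., 2018) inverts the confusion matrix of a black box classifier. RLLS (Azizzadenesheli et al., 2019) penalizes this linear system, shrinks the solution towards uniform weights, and bounds the excess risk of the reweighted classifier. The ALS paper (Anonymous, n.d.) runs RLLS on a mixture of source samples and pseudo-labeled target samples. Its main theorem, Proposition 7, extends the risk bound to this mixture. The proof splits the excess risk into seven terms, estimates the conditional variances of a Doob martingale, applies Freedman's inequality, and quotes the weight error from RLLS.

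In this paper, we show that the variance analysis is unnecessary. Write the ideal weight as $\mathbf 1+\theta$. With shrinkage parameter $\gamma$, the algorithm aims at $\mathbf 1+\gamma\theta$. Bounded differences for this weight give a deviation of order $(1+\gamma\|\theta\|)/\sqrt N$ on $N$ samples. The first part contains no divergence, and the second is already paid for by the weight estimation term. The ideal weight then enters the empirical process only through an expectation.

**Contribution.** (1) A short proof of the ALS bound, with no variance-sensitive or matrix concentration inequality and no imported lemma on weight estimation. (2) An explicit bound without Rényi divergences, valid for arbitrary bounded sample weights and for a misspecified confusion matrix equation. (3) Two examples showing that the printed bound needs the qualifications we attach to it.

## 2 PROBLEM SETTING

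**Reweighted Framework.** Labels lie in $\{1,\dots,K\}$ and $Q$ is the target distribution. For $h\in\mathcal H$, write $l_h(x,y)=l(h(x),y)\in[0,\alpha]$ and $\mathcal L(h)=\mathbb E_Q\,l_h$. Fix any $h^*\in\mathcal H$, for instance a minimizer of $\mathcal L$. Unmarked norms are Euclidean. We assume that suprema are measurable and that the minimizers below exist.

The training set has $n$ source points and $\hat m$ selected target points. It consists of $N=n+\hat m$ independent triples $z_i=(x_i,y_i,\hat y_i)$, not necessarily identically distributed. Here $y_i$ is the true label and $\hat y_i$ is the label used in training. Each point has a sample weight $\pi_i\in[0,B]$, a fixed function of $z_i$, and $\frac1N\sum_i\mathbb E\pi_i=1$. We write

$$\hat{\mathbb E}[g]=\frac1N\sum_{i=1}^N\pi_i\,g(x_i,\hat y_i).$$

**Intermediate Distribution.** Let $T$ be the law of $(X,Y,\hat Y)$ defined by $\mathbb E_T\,g=\frac1N\sum_i\mathbb E[\pi_ig(z_i)]$. Let $t(y)$ and $\hat t(y)$ be its marginals for $Y$ and $\hat Y$, both assumed positive, and let $t(x|y)$ be its conditional density of $X$ given $Y$. The ideal weight and its shift are

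$$w(y)=q(y)/\hat t(y),\qquad \theta=w-\mathbf 1.$$

With independent uniform signs $\xi_i$, the Rademacher complexity is

$$\mathcal R=\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N\xi_i\pi_iw(\hat y_i)\,l_h(x_i,\hat y_i).$$

The errors introduced by self-training are

$$D_{X|Y}=\mathbb E_Q\Big|\frac{q(X|Y)}{t(X|Y)}-1\Big|,\qquad D_Y=\mathbb E_Q\Big|\frac{t(Y)}{\hat t(Y)}-1\Big|,\qquad \mathrm{err}=T(\hat Y\ne Y).$$

**Importance Weight Estimation.** Fix a black box classifier $h_0$, and let $e_1,\dots,e_K$ be the standard basis. The confusion matrix is $\hat C=\frac1N\sum_i\pi_ie_{h_0(x_i)}e_{\hat y_i}^{\top}$. Let $\hat\mu$ be the average of $e_{h_0(x)}$ over $m$ i.i.d. target points, which need not be independent of the training set. Put $C=\mathbb E\hat C$ and $\mu=\mathbb E\hat\mu$. Given $\Delta\ge0$ and $\gamma\in[0,1]$, define

$$J(u)=\|\hat C(\mathbf 1+u)-\hat\mu\|+\Delta\|u\|.$$

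ALS based on RLLS computes

$$\hat\theta\in\arg\min_{u\in\mathbb R^K}J(u),\qquad \hat w=\mathbf 1+\gamma\hat\theta,\qquad \hat h\in\arg\min_{h\in\mathcal H}\hat{\mathbb E}[\hat w\,l_h].$$

Let $\sigma>0$ be the smallest singular value of $M$, where either $M=\hat C$, as in the ALS paper, or $M=C$, as in RLLS. (We read the ALS paper's "minimum eigenvalue" as the singular value in the RLLS result that it quotes.) For $M=C$, the inequalities in Propositions 2 and 3 are asserted on the event $\|\hat C-C\|_{\rm op}\le\Delta$. RLLS chooses $\Delta$ to make this event likely.

**The ALS Bound.** Let $\hat q$ describe the selected pseudo-labeled data, and let $\rho=rm/(n+rm)$ for the selection ratio $r$. Put $d=\sum_yq(y)^2/t(y)$, $d_\infty=\max_yq(y)/t(y)$, and

$$d_{X|Y}=\mathbb E_Q\frac{|q(X|Y)-\hat q(X|Y)|}{t(X|Y)},\qquad d_Y=\mathbb E_Q\frac{|q(Y)-\hat q(Y)|}{\hat t(Y)}.$$

Proposition 7 of the ALS paper, which writes $\alpha^*,\lambda,w_t$ for our $\alpha,\gamma,w$, asserts that with probability at least $1-3\delta$,

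$$
\begin{aligned}
\mathcal L(\hat h)-\mathcal L(h^*)\le{}&2\mathcal R+\frac{2\alpha d_\infty\log(2/\delta)}N+\sqrt{\frac{2\alpha d\log(2/\delta)}N}+2\alpha(1-\gamma)\|\theta\|\\
&+2\gamma\alpha\,\mathcal O\Bigg(\frac1\sigma\bigg(\|\theta\|\sqrt{\frac{\log(K/\delta)}N}+\sqrt{\frac{\log(1/\delta)}N}+\sqrt{\frac{\log(1/\delta)}m}\bigg)\Bigg)\\
&+2\alpha\rho\,(d_{X|Y}+d_Y)+2\alpha\|w\|_\infty\mathrm{err}.
\end{aligned}\tag{1}
$$

Its proof uses the following conditions. The equation numbers refer to the appendix of that paper.

- **(C1) Mixture identities**, used in Eqs. (40) and (41): $t(x|y)-q(x|y)=\rho(\hat q(x|y)-q(x|y))$ and $\hat t(y)-t(y)=\rho(\hat q(y)-q(y))$.
- **(C2) Moment equation**, needed to invoke RLLS in Eq. (52): $Cw=\mu$.
- **(C3) Normalization**, used in Eqs. (47) and (48): these bound the sample weight by $1$ and the squared loss by $\alpha$, which amounts to $B=1$ and $\alpha\le1$.

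We use these conditions only in the last step, to put our bound in the form (1).

The ghost sample and RLLS steps of that proof also treat the training points as independent, with the pseudo-labeling rule, the sample weight function and $h_0$ fixed. This is the model above, and it applies when those three objects are fitted on separate data. Neither proof covers fitting them on the final training set.

## 3 PROPOSED APPROACH

In this section, we bound the bias, then the weight error, and then the excess risk. The proofs are in Appendix A.1. Fix $\delta\in(0,1/3)$, since (1) is otherwise vacuous, and put

$$s_k=\sqrt{2\log(2/\delta)/k}.$$

We quote one result.

**McDiarmid's inequality** (McDiarmid, 1989). *Let $F$ be a function of $k$ independent variables. If changing any one variable changes $F$ by at most $2c/k$, then $F\le\mathbb EF+c\,s_k$ with probability at least $1-\delta/2$.*

### 3.1 THE BIAS OF PSEUDO LABELS

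A single quantity controls both the bias of the weighted risk and the residual $\eta=\|Cw-\mu\|$ of the moment equation.

**Proposition 1** *Let $\beta=2D_{X|Y}+D_Y+2\|w\|_\infty\mathrm{err}$. Every $f$ with $|f|\le1$ satisfies*

$$\big|\mathbb E_Qf-\mathbb E_T[w(\hat Y)f(X,\hat Y)]\big|\le\beta.\tag{2}$$

*In particular, $\eta\le\beta$.*

### 3.2 THE ERROR OF IMPORTANCE WEIGHTS

The weight error is controlled by $J(\theta)$, which involves only two averages of bounded vectors.

**Proposition 2** *With probability at least $1-\delta$,*

$$\sigma\|\hat\theta-\theta\|\le4B(1+\|\theta\|)s_N+4s_m+2\Delta\|\theta\|+2\eta.\tag{3}$$

### 3.3 THE GENERALIZATION OF THE TARGET CLASSIFIER

Our main result assumes none of (C1)–(C3).

**Proposition 3** *With probability at least $1-3\delta/2$,*

$$
\begin{aligned}
\mathcal L(\hat h)-\mathcal L(h^*)\le{}&2\mathcal R+\alpha Bs_N+\alpha(1-\gamma)\|\theta\|+\alpha\beta\\
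&+\frac{\gamma\alpha B}{\sigma}\Big(5B(1+\|\theta\|)s_N+4s_m+2\Delta\|\theta\|+2\eta\Big).
\end{aligned}\tag{4}
$$

Neither $d$ nor $d_\infty$ appears in (4). The ALS bound follows by comparing terms.

**Proposition 4** *Assume (C1), (C2) and $\Delta=\mathcal O\big(B\sqrt{\log(K/\delta)/N}\big)$. If $M=C$, assume as in RLLS that $\|\hat C-C\|_{\rm op}\le\Delta$ with probability at least $1-\delta$; the choice $\Delta=2Bs_N$ suffices. Then the following hold with probability at least $1-3\delta$.*

*(a) Under (C3), inequality (1) holds as printed for every $\gamma\in[0,1]$, with a universal constant in $\mathcal O$. If $B=1$ and $\alpha>1$, the same is true with $\alpha^2$ in place of $\alpha$ under the square root.*

*(b) For arbitrary $\alpha$, $B$ and $\gamma>0$, inequality (1) holds as printed, with the constant in $\mathcal O$ a universal multiple of $B^2/\gamma$.*

## 4 EXAMPLES

These examples are not used in the proof. They show that (C2) and (C3) cannot simply be deleted from Proposition 4(a).

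### 4.1 THE EFFECT OF THE MOMENT EQUATION

**Setup.** Take $K=2$, $\mathcal X=\{0,1,2\}$, the 0/1 loss, all eight classifiers, and $\pi_i=1$. The label marginals are $p=(\frac13,\frac23)$ and $q=(\frac23,\frac13)$. Fix $\epsilon\in(0,\frac1{10})$. Given $Y=y$, let $X=y$ with probability $\epsilon$, and $X=0$ otherwise.

The selected points are unambiguous ones, with $X=Y=\hat Y$ and $\hat q(y)=q(y)$. Take $\rho=\epsilon$ and draw the training set i.i.d. from the distribution with

$$t(1)=\hat t(1)=\frac{1+\epsilon}3,\qquad t(X=y|y)=\epsilon(2-\epsilon),\qquad t(X=0|y)=(1-\epsilon)^2.$$

Then (C1) and (C3) hold. Let $h_0$ be the Bayes classifier of $T$, which predicts class 1 only at $x=1$. Set $\gamma=1$, and let $N,m\to\infty$ and $\Delta\to0$.

**Result.** The matrix $C$ is triangular with positive diagonal, so $v=C^{-1}\mu$ exists. Inequality (6) below, with $M=\hat C$ and $u=v-\mathbf 1$, gives $\hat w\to v$ in probability. The first row of $Cv=\mu$ and the sum of its rows give

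$$t(1)v(1)=\frac2{3(2-\epsilon)}<\frac12,\qquad t(1)v(1)+t(2)v(2)=1.$$

The limiting weighted mass of $(0,y)$ is $t(y)v(y)(1-\epsilon)^2$, which is larger for $y=2$. Hence $\hat h(0)=2$ with probability tending to one, and the excess risk is then at least $(1-\epsilon)/3$.

On the other hand, $d_Y=\mathrm{err}=0$ and $\mathcal R\to0$. The right side of (1) therefore tends to

$$2\rho\,d_{X|Y}=2\Big(\frac{\epsilon(1-\epsilon)}{2-\epsilon}+\epsilon\Big)\le3\epsilon<\frac{1-\epsilon}3.$$

Thus (1) fails, and by continuity it also fails for $\gamma$ slightly below 1. Since $\epsilon$ can be arbitrarily small, no universal multiple of the bias terms repairs it. In (4), this effect is accounted for by $\eta/\sigma$.

### 4.2 THE EFFECT OF THE NORMALIZATION

**Setup.** Take $K=2$, correct labels, the two constant classifiers, and $\alpha$ times the 0/1 loss. Let $x_i=(y_i,U_i)$ and $\pi_i=BU_i$, where $U_i$ is Bernoulli$(1/B)$ and independent of $y_i$. Let $h_0$ read off the label, and set $Q=T$ with $q(1)-q(2)=2\sqrt{B/N}$. Then (C1) and (C2) hold with $\hat q=q$, and $\theta=0$, $\beta=0$, $d=d_\infty=1$. Take an independent target sample, $m=N\to\infty$, $\Delta=0$ and $\delta=1/200$.

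**Result.** The algorithm chooses class 2 whenever $\hat C$ is invertible and

$$(1-\gamma)(\hat C_{11}-\hat C_{22})+\gamma(\hat\mu_1-\hat\mu_2)<0.$$

This statistic has mean $2\sqrt{B/N}$ and variance at least $(1-\gamma)^2(B-o(1))/N$. A standard normal variable exceeds 2 with probability above $0.022$. By the central limit theorem, for small $\gamma$ the excess risk therefore equals $2\alpha\sqrt{B/N}$ with limiting probability above $0.02>3\delta$.

The identity $2\max(a,b)=a+b+|a-b|$ and Cauchy–Schwarz give $2\mathcal R\le\alpha\sqrt{B/N}$. Since $\sigma\to\frac12$ and $2\log400<12$, the right side of (1) is at most

$$\big(\alpha\sqrt B+\sqrt{12\alpha}+\mathcal O(\gamma\alpha)+o(1)\big)/\sqrt N$$

with probability tending to one. So (1), with any universal constant, fails when $\alpha B>12$ and $\gamma>0$ is small enough.

## 5 RELATED WORK

**Label shift.** The closest analyses are the ALS paper and RLLS (Azizzadenesheli et al., 2019). The estimator and the form of the bound come from them. Azizzadenesheli (2022) extends the weight estimates to general label spaces, using matrix and Hilbert space concentration, and derives the risk bound from that of RLLS. Fan et al. (2024) give a Rademacher bound for a related mixture, with the weight error left as a term. These bounds all keep the largest weight or a Rényi divergence in their deviation terms. We have not seen it removed by concentrating at $\mathbf 1+\gamma\theta$, and this step is our contribution to the argument.

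**Pseudo label learning.** The three sources of bias in Proposition 1 are those identified in the ALS paper. Zhao et al. (2021) earlier introduced a medial distribution for active learning under label shift. Their Theorem 1 already divides a proxy label error by the smallest singular value of the confusion matrix, in agreement with Section 4.1.

**Proof techniques.** Inequality (6) is the basic inequality for an unsquared penalty, due to Ávila Pires & Szepesvári (2012) and used by RLLS. Symmetrization (see Bartlett & Mendelson, 2002), subtracting the loss of $h^*$, and deducing vector concentration from bounded differences are standard. We include their proofs for completeness.

## 6 CONCLUSIONS

In this paper, we derived the ALS generalization bound from McDiarmid's inequality by concentrating at the shrunken weights. Under the conditions used in the original proof, the result has the same or smaller explicit constants and no Rényi terms. Without those conditions the printed bound can fail, and Proposition 3 is a valid replacement. We have not treated the case in which pseudo-labeling, alignment and final training all reuse one sample.

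## REFERENCES

Anonymous. Alleviating label shift through self-trained intermediate distribution: Theory and algorithms. Manuscript, n.d.

B. Ávila Pires and C. Szepesvári. Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*, 2012. arXiv:1206.6444.

K. Azizzadenesheli. Importance weight estimation and generalization in domain adaptation under label shift. *IEEE TPAMI*, 2022. arXiv:2011.14251.

K. Azizzadenesheli, A. Liu, F. Yang, and A. Anandkumar. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019. arXiv:1903.09734.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

R. Fan, X. Ouyang, H. Tao, Y. Qian, and C. Hou. Theory-inspired label shift adaptation via aligned distribution mixture. arXiv:2411.02047, 2024.

Z. C. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018. arXiv:1802.03916.

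C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, pp. 148–188, 1989.

E. Zhao, A. Liu, A. Anandkumar, and Y. Yue. Active learning under label shift. *AISTATS*, 2021. arXiv:2007.08479.

# A APPENDIX

## A.1 PROOFS OF THE PROPOSITIONS

### A.1.1 PROOF OF PROPOSITION 1

**Proof:** Replacing $\hat Y$ by $Y$ changes $\mathbb E_T[w(\hat Y)f(X,\hat Y)]$ by at most $2\|w\|_\infty\mathrm{err}$ and leaves

$$\sum_yq(y)\,\frac{t(y)}{\hat t(y)}\int f(x,y)\,t(x|y)\,dx.$$

Replacing $t(y)/\hat t(y)$ by 1 costs at most $D_Y$. Replacing $t(x|y)$ by $q(x|y)$ then gives $\mathbb E_Qf$. This last step costs at most $2D_{X|Y}$, because any two probability densities $q,t$ satisfy

$$\int|q-t|=2\int_{q>t}(q-t)\le2\int q\,\Big|\frac qt-1\Big|.$$

This proves (2). For a unit vector $u$, the choice $f(x,y)=u_{h_0(x)}$ gives $|\langle u,\mu-Cw\rangle|\le\beta$, so $\eta\le\beta$. ∎

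### A.1.2 PROOF OF PROPOSITION 2

**Proof:** Let $\bar V$ be an average of $k$ independent vectors of norm at most $c$. Changing one vector changes $\|\bar V-\mathbb E\bar V\|$ by at most $2c/k$. Independence gives $\mathbb E\|\bar V-\mathbb E\bar V\|^2\le c^2/k\le c^2s_k^2$. By McDiarmid's inequality,

$$\|\bar V-\mathbb E\bar V\|\le2c\,s_k\quad\text{with probability at least }1-\delta/2.\tag{5}$$

Apply (5) to $\hat Cw=\frac1N\sum_i\pi_iw(\hat y_i)e_{h_0(x_i)}$ with $c=B(1+\|\theta\|)$, and to $\hat\mu$ with $c=1$. With probability at least $1-\delta$,

$$J(\theta)\le2B(1+\|\theta\|)s_N+\eta+2s_m+\Delta\|\theta\|.$$

Since $\|M-\hat C\|_{\rm op}\le\Delta$, the triangle inequality and the minimality of $\hat\theta$ give, for every $u\in\mathbb R^K$,

$$\sigma\|\hat\theta-u\|\le\|\hat C(\hat\theta-u)\|+\Delta\|\hat\theta-u\|\le J(\hat\theta)+J(u)\le2J(u).\tag{6}$$

Take $u=\theta$. ∎

### A.1.3 PROOF OF PROPOSITION 3

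**Proof:** Both sides of (4) scale linearly with the loss, so assume $\alpha=1$. Put

$$f_h=l_h-l_{h^*}\in[-1,1],\qquad w_\gamma=\mathbf 1+\gamma\theta,\qquad \Phi=\sup_{h\in\mathcal H}\big(\mathbb E_Qf_h-\hat{\mathbb E}[w_\gamma f_h]\big).$$

[1] *Reduction to $\Phi$.* The definition of $\hat h$ gives $\hat{\mathbb E}[\hat wf_{\hat h}]\le0$. Hence

$$\mathcal L(\hat h)-\mathcal L(h^*)\le\Phi+\hat{\mathbb E}[(w_\gamma-\hat w)f_{\hat h}]\le\Phi+\gamma B\|\hat\theta-\theta\|.\tag{7}$$

[2] *The mean of $\Phi$.* By (2), $\mathbb E_Qf_h\le\mathbb E\hat{\mathbb E}[wf_h]+\beta$. Also $w-w_\gamma=(1-\gamma)\theta$ and $\mathbb E\hat{\mathbb E}[1]=1$. Therefore

$$\mathbb E\Phi\le\beta+(1-\gamma)\|\theta\|+\mathbb E\sup_h\big(\mathbb E\hat{\mathbb E}[wf_h]-\hat{\mathbb E}[wf_h]\big).$$

The contribution of $l_{h^*}$ does not depend on $h$ and has mean zero, so we may replace $f_h$ by $l_h$ in the last term. By Jensen's inequality, that term is at most $\mathbb E\sup_h(\hat{\mathbb E}'[wl_h]-\hat{\mathbb E}[wl_h])$, where $\hat{\mathbb E}'$ uses independent copies $z_i'$. Swapping $z_i$ with $z_i'$ preserves the joint law, so we may multiply the $i$-th difference by $\xi_i$. Splitting the supremum in two then bounds the term by $2\mathcal R$. Thus

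$$\mathbb E\Phi\le\beta+(1-\gamma)\|\theta\|+2\mathcal R.\tag{8}$$

[3] *The deviation of $\Phi$.* Changing one $z_i$ changes $\Phi$ by at most $2B(1+\gamma\|\theta\|)/N$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\Phi\le\mathbb E\Phi+Bs_N+\gamma B\|\theta\|s_N.\tag{9}$$

Both $\hat C$ and $C$ have Frobenius norm at most $B$. So $\sigma\le B$, and the last term of (9) is at most $\gamma B^2\|\theta\|s_N/\sigma$. Substituting (3), (8) and (9) into (7), with a union bound, proves (4). ∎

### A.1.4 PROOF OF PROPOSITION 4

**Proof:** Inequality (4) fails with probability at most $3\delta/2$ for $M=\hat C$, and at most $5\delta/2$ for $M=C$. Applying (5) to $\hat C$ in the Frobenius norm shows that $\Delta=2Bs_N$ is admissible.

Condition (C2) gives $\eta=0$. Condition (C1) gives $D_{X|Y}=\rho\,d_{X|Y}$ and $D_Y=\rho\,d_Y$, so $\alpha\beta$ is at most the last line of (1). Since $\log(2/\delta)\le2\log(1/\delta)$, the second line of (4) is at most the second line of (1), with a constant of order $B^2$. The terms $2\mathcal R$ and $\alpha(1-\gamma)\|\theta\|$ are at most their counterparts in (1).

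Only $\alpha Bs_N$ remains. For (a), Cauchy–Schwarz gives $d\ge1$, so $\alpha s_N\le\sqrt{2\alpha^2d\log(2/\delta)/N}$, and $\alpha^2\le\alpha$ under (C3). For (b), the inequality $\sigma\le B$ gives $\alpha Bs_N\le\gamma\alpha\,(B^2/\gamma)\,s_N/\sigma$, which belongs to the $\mathcal O$ term. ∎
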